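\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\tvar}{tvar}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Balancing variance and pairwise distances]{On the dimension threshold for balancing variance and pairwise distances with orthogonal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

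\begin{document}

\begin{abstract}
Principal component analysis maximizes the variance of projected data, and random projections preserve pairwise distances. We determine the target dimension $k$ from which on the best compromise between the two can be computed. Given $m$ points and a bound on the distortion, we ask for an orthogonal projector that meets the bound up to a factor $1+\epsilon$ and retains a fraction $1-\eta$ of the largest variance possible under the bound. For $k\geq C\log(m)/(\eta\epsilon^2)$, a semidefinite program describes the whole trade-off and such a projector can be found in polynomial time. With a smaller constant in place of $C$, the semidefinite program fails and the problem is NP-hard. The main tool is a Johnson-Lindenstrauss lemma for projectors around an arbitrary matrix $q$ in the convex hull of the Grassmannian. It needs no assumption on the spectrum of $q$, the role of the dimension is played by $\tr(q-q^2)$, and its exponent is optimal for every $q$, including the leading constant.
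\end{abstract}

\maketitle

\section{Introduction}
An orthogonal projector for dimension reduction is usually chosen in one of two ways. Principal component analysis (PCA) adapts to the data and keeps as much variance as possible, but it may collapse nearby points. A random projector ignores the data and preserves all distances among $m$ points, up to a common scale and a factor $1\pm\epsilon$, once its rank is of order $\log(m)/\epsilon^2$, cf.~\cite{JL,DG} and see \cite{LN2,Jain} for the optimal dimension. On average, however, it keeps only the fraction $k/d$ of the variance, where $d$ and $k$ are the original and the target dimension.

Breger et al.~\cite{Breger} asked how the two objectives
\begin{itemize}
\item[O1)] large total variance of the projected data,
\item[O2)] small distortion of all pairwise relative distances,
\end{itemize}
interact on the entire set of orthogonal projectors. They showed that the objectives compete and proposed to use a projector that balances them. For $d=4$ and $k=2$ they selected one from a covering of the Grassmannian, and it gave the best accuracy in their classification experiment. The size of such coverings is exponential in $k(d-k)$, and they pointed out the cost of this search in higher dimensions. Two questions remain: how much variance is compatible with a given distortion, and can a projector that attains it be found?

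We answer both questions. Allow a factor $1+\epsilon$ in the distortion and a factor $1-\eta$ in the variance, and let $k\leq d/2$. Then there is a threshold at
\begin{equation}\label{threshold}
k\asymp \frac{\log(m)}{\eta\,\epsilon^2}.
\end{equation}
Above it, the trade-off of every data set is given by a semidefinite program, and a balancing projector of rank exactly $k$ can be computed in polynomial time. Below it, the problem is NP-hard. For $\eta=\epsilon$ the threshold is $\log(m)/\epsilon^3$. There is thus a wide range of dimensions in which each objective alone is easy and balancing them is hard.

\smallskip
Data-dependent near-isometries have been studied before. The methods in \cite{numax,adagio} produce general linear maps, for which O1) is only a matter of scaling. Approximate rank reduction for semidefinite programs \cite{SYZ,Jain} does not respect an upper bound on the eigenvalues, so it does not produce projectors. The convex method in \cite{GHI} produces projectors, but it enlarges the dimension by a factor and controls only the worst contraction. Extreme point arguments \cite{TSSMV} leave of the order of $\sqrt N$ fractional eigenvalues under $N$ constraints, which gives no reduction for $N\asymp m^2$ distances.

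We round with the range of a Gaussian matrix whose covariance is read off from the semidefinite solution $q$. This distribution is classical in statistics \cite{Chikuse} and underlies randomized PCA \cite{HMT}. Its mean was approximated in \cite{DLLM,DR} under a stable rank condition, which a solution of our program need not satisfy. We prove that it has the full Johnson-Lindenstrauss property around $q$ without any such condition, and that no other choice of projector does asymptotically better.

\smallskip
Section \ref{sec:bal} formulates the balancing problem and states the threshold in Theorem \ref{main}. Section \ref{sec:rand} presents the random projectors, their concentration and its optimality. They are applied to balancing in Section \ref{sec:alg} and to randomized PCA in Section \ref{sec:rpca}. The remaining proofs are in the appendix. The letters $c$ and $C$ denote positive absolute constants.

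\section{Balancing with orthogonal projections}\label{sec:bal}
Let $x=\{x_i\}_{i=1}^m\subset\R^d$ consist of $m\geq2$ distinct points. We write $\G_{k,d}$ for the set of orthogonal projectors of rank $k$ in $\R^d$. Its convex hull is
\begin{equation*}
\FF_{k,d}:=\{q\in\R^{d\times d}: q^\top=q,\ 0\preceq q\preceq I,\ \tr(q)=k\},
\end{equation*}
cf.~\cite{OW}. Both objectives extend to this set.

\subsection{Objective O1)}
Let $S:=\frac1{m-1}\sum_{i}(x_i-\bar x)(x_i-\bar x)^\top$ be the sample covariance, where $\bar x$ is the sample mean. The total variance of the projected data is
\begin{equation}\label{tvar}
\tvar(px)=\tr(Sp)=\frac{1}{m(m-1)}\sum_{i<j}\|p(x_i-x_j)\|^2,\qquad p\in\G_{k,d}.
\end{equation}
Its extension to $\FF_{k,d}$ is the linear function $q\mapsto\tr(Sq)$.

\subsection{Objective O2)}
For $q\in\FF_{k,d}$ we define the relative distances and the distortion by
\begin{equation*}
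r_{ij}(q):=\frac{\langle q(x_i-x_j),x_i-x_j\rangle}{\|x_i-x_j\|^2},\qquad
\DD(q,x):=\frac{\max_{i<j}r_{ij}(q)}{\min_{i<j}r_{ij}(q)},
\end{equation*}
with $\DD(q,x)=\infty$ if the minimum vanishes. The common scale of the $r_{ij}$ is left free. Fixing it at $k/d$ would also fix the variance, as observed in \cite{Breger}.

\subsection{The threshold for the competing objectives}
For $D\geq1$, the trade-off between the objectives and its relaxation are
\begin{align*}
\opt_k(x,D)&:=\max\{\tvar(px): p\in\G_{k,d},\ \DD(p,x)\leq D\},\\
\sdp_k(x,D)&:=\max\{\tr(Sq): q\in\FF_{k,d},\ \DD(q,x)\leq D\},
\end{align*}
where $\max\emptyset:=0$. The matrix $\frac kdI$ is feasible for the relaxation, so that $\sdp_k(x,D)\geq\frac kd\tvar(x)>0$. We may therefore replace its constraint by the linear inequalities $r_{ij}(q)\leq D\,r_{i'j'}(q)$, which makes it a semidefinite program. Our main result is the following.

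\begin{theorem}\label{main}
There are absolute constants $C,c,\epsilon_0>0$ with the following properties.
\begin{itemize}
\item[(i)] Let $\epsilon,\eta\in(0,1]$ and
\begin{equation*}
C\,\frac{\log(m)}{\eta\epsilon^2}\leq k\leq \frac d2 .
\end{equation*}
For every $x$ and every $D\geq1$, there is $p\in\G_{k,d}$ such that
\begin{equation}\label{balance}
\DD(p,x)\leq(1+\epsilon)D,\qquad \tvar(px)\geq(1-\eta)\sdp_k(x,D).
\end{equation}
Such a projector can be found in randomized polynomial time.
\item[(ii)] Fix rational $\epsilon,\eta\in(0,\epsilon_0]$ and put $D=1+\epsilon$. For rational inputs $x$, $k$ and $v>0$ with
\begin{equation*}
c\,\frac{\log(m)}{\eta\epsilon^2}\leq k\leq \frac d2,\qquad \sdp_k(x,D)\geq v,
\end{equation*}
it is NP-hard to distinguish between
\begin{equation*}
\opt_k(x,D)\geq v\qquad\text{and}\qquad \opt_k(x,(1+\epsilon)D)<(1-\eta)v.
\end{equation*}
\end{itemize}
\end{theorem}

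Part (i) describes the whole trade-off curve, since it yields
\begin{equation}\label{sandwich}
\opt_k(x,D)\leq\sdp_k(x,D)\leq\frac{\opt_k(x,(1+\epsilon)D)}{1-\eta},\qquad D\geq1,\quad\eta<1.
\end{equation}
Inputs of the second kind in part (ii) violate \eqref{sandwich}. Hence \eqref{threshold} is the threshold for the accuracy of the relaxation, without any complexity assumption. Unless $\mathrm{NP}=\mathrm{RP}$, it is also the threshold for all efficient methods.

\begin{remark}
The factor $1/\eta$ has a simple origin. Keeping all but a fraction $\eta$ of the optimal variance can tie up all but about $\eta k$ dimensions of the projector. The remaining dimensions must then preserve the distances on their own.
\end{remark}

\section{Random projections around a prescribed matrix}\label{sec:rand}
To pass from $\FF_{k,d}$ to $\G_{k,d}$, we need a random projector that reproduces a given quadratic form $\langle qu,u\rangle$ with small relative error.

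\subsection{Construction and concentration}
We associate with $q\in\FF_{k,d}$ the quantities
\begin{equation*}
w:=q-q^2,\qquad \tau=\tau(q):=\tr(w)=k-\|q\|_{\F}^2 .
\end{equation*}
Note that $0\preceq w\preceq q$ and $w\preceq I-q$. The function $\tau$ is concave on $\FF_{k,d}$ and vanishes exactly on $\G_{k,d}$.

\begin{definition}\label{def}
For $q\in\FF_{k,d}$ with $0\prec q\prec I$, let $\lambda_q$ be the distribution of the orthogonal projector onto the range of
\begin{equation*}
q^{1/2}(I-q)^{-1/2}\,G,
\end{equation*}
where $G\in\R^{d\times k}$ has independent standard normal entries. For general $q\in\FF_{k,d}$, we apply this construction to the restriction of $q$ to $\range(w)$, whose trace is an integer, and add the projector onto $\ker(I-q)$.
\end{definition}

This is a parametrization of the matrix angular central Gaussian distribution \cite{Chikuse}. For $q=\frac kdI$ it is the orthogonally invariant measure, and $\tau=k(1-\frac kd)$. For $q\in\G_{k,d}$, for instance for PCA, it is the point mass at $q$.

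\begin{theorem}\label{conc}
Let $q\in\FF_{k,d}$ and $P\sim\lambda_q$. For every $u\in\R^d$ and $\epsilon>0$, the inequality
\begin{equation}\label{JLq}
\big|\,\|Pu\|^2-\langle qu,u\rangle\big|\leq\epsilon\,\langle wu,u\rangle
\end{equation}
fails with probability at most
\begin{equation}\label{tail}
4\exp\Big(-\frac{\tau\epsilon^2}{4(1+100\epsilon)^2}\Big).
\end{equation}
If $\tau\geq200$, then we also have
\begin{equation}\label{mean}
\EE\langle(P-q)u,u\rangle^2\leq\frac{18}{\tau}\langle wu,u\rangle^2,\qquad
-\frac{11}{\tau}\,w\preceq\EE P-q\preceq\frac{11}{\tau}\,w .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:conc}. Inequality \eqref{JLq} gives relative error $\epsilon$ for both $\|Pu\|^2$ and the residual $\|u-Pu\|^2$. By a union bound, some projector satisfies it for all differences of $m$ points once $\tau\geq(8+o(1))\log(m)/\epsilon^2$, as $\epsilon\to0$ and $m\to\infty$. This is the classical bound of \cite{DG}, with the same leading constant and with $\tau$ in place of $k$.

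\subsection{Optimality}
The exponent in \eqref{tail} cannot be improved for any $q$, even if the projector is chosen after the vectors are known.

\begin{theorem}\label{lower}
Let $q\in\FF_{k,d}$, $0<\epsilon\leq c$ and $\tau\epsilon^2\geq1$. There is a set $U\subset\R^d$ with
\begin{equation*}
\log|U|\leq\frac{\tau\epsilon^2}{4}+2\log(d)+C\big(\tau\epsilon^3+\epsilon\sqrt\tau\big)
\end{equation*}
such that every projector in $\G_{k,d}$ violates \eqref{JLq} for some $u\in U$.
\end{theorem}

See Appendix \ref{app:lower} for the proof. Let $N(q,\epsilon)$ be the largest $N$ such that any $N$ vectors satisfy \eqref{JLq} with a common projector in $\G_{k,d}$. Theorems \ref{conc} and \ref{lower} give
\begin{equation*}
\log N(q,\epsilon)=\big(\tfrac14+o(1)\big)\,\epsilon^2\tr(q-q^2),
\end{equation*}
uniformly in $q$, as $\epsilon\to0$ and $\tau\epsilon^2/\log(d)\to\infty$. In the isotropic case, the optimal order for linear maps is due to \cite{LN1}, and the optimal constant for data-independent linear maps to \cite{BGK}.

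\section{Application to balancing projectors}\label{sec:alg}
We now prove part (i) of Theorem \ref{main}. If $k\geq m$, any $p\in\G_{k,d}$ whose range contains all $x_i-x_j$ satisfies \eqref{balance}. So we assume $k<m$, which implies $\epsilon,\eta\geq1/m$.

\subsection{Choice of the projector}
The method has three steps.
\begin{itemize}
\item[1)] Compute an optimizer $q^*$ of $\sdp_k(x,D)$ and put $q:=(1-\frac\eta4)q^*+\frac\eta4\cdot\frac kdI$. Let $w$ and $\tau$ belong to $q$, and fix an orthonormal eigenbasis of $q$.
\item[2)] Let $\mathcal B$ be the set of matrices $b$ that are diagonal in this basis and satisfy $\tr(b)=0$ and $-\frac{22}\tau w\preceq b\preceq\frac{22}\tau w$. Maximize $\tr(Sb)$ over $\mathcal B$, and put $q':=q+b^*$ with the maximizer $b^*$.
\item[3)] Draw $P\sim\lambda_{q'}$ repeatedly until \eqref{balance} holds.
\end{itemize}
The second step compensates for the bias in \eqref{mean}, which matters when $\eta$ is smaller than $1/\tau$.

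\subsection{Analysis}
By convexity of the constraints and concavity of $\tau$, we have $0\prec q\prec I$ and
\begin{equation*}
\DD(q,x)\leq D,\qquad\tr(Sq)\geq(1-\tfrac\eta4)\sdp_k(x,D),\qquad
\tau\geq\frac{\eta k}{8}\geq\frac{C\log(m)}{8\epsilon^2}.
\end{equation*}
For large $C$, it follows that $22/\tau\leq\epsilon/10$. Hence $q'\in\FF_{k,d}$ and
\begin{equation}\label{qq}
(1-\tfrac\epsilon{10})q\preceq q'\preceq(1+\tfrac\epsilon{10})q.
\end{equation}
Since $t\mapsto t-t^2$ is $1$-Lipschitz on $[0,1]$, the quantities $w'$ and $\tau'$ of $q'$ satisfy $0.9\,w\preceq w'\preceq1.1\,w$ and $\tau'\geq0.9\,\tau\geq200$.

The measure $\lambda_{q'}$ is invariant under conjugation by diagonal sign matrices, so $\EE P$ is diagonal. Thus \eqref{mean} shows that $q'-\EE P\in\mathcal B$, and the choice of $b^*$ gives
\begin{equation*}
\EE\tvar(Px)=\tr(Sq)+\tr(Sb^*)-\tr\big(S(q'-\EE P)\big)\geq\tr(Sq).
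\end{equation*}
Therefore $Y:=\tvar(Px)/\tr(Sq)$ has mean at least $1$. Moreover, \eqref{tvar}, \eqref{mean}, \eqref{qq} and the triangle inequality in $L^2$ yield $(\EE Y^2)^{1/2}\leq1.3\cdot1.1\leq2$.

Let $\Omega$ be the event that $|r_{ij}(P)-r_{ij}(q')|\leq\frac\epsilon{10}r_{ij}(q')$ for all $i<j$. For large $C$, Theorem \ref{conc} and a union bound give $\PP(\Omega^c)\leq(8m)^{-2}$. On $\Omega$ we have $Y\leq2$ and
\begin{equation*}
\DD(P,x)\leq\Big(\frac{1+\epsilon/10}{1-\epsilon/10}\Big)^2D\leq(1+\tfrac\epsilon2)D.
\end{equation*}
By the Cauchy-Schwarz inequality, $\EE[Y1_{\Omega^c}]\leq\frac1{4m}\leq\frac\eta4$. Consequently,
\begin{equation*}
1-\tfrac\eta4\leq\EE[Y1_\Omega]\leq1-\tfrac\eta2+2\,\PP\big(\Omega\cap\{Y\geq1-\tfrac\eta2\}\big).
\end{equation*}
With probability at least $\eta/8$, a draw thus has distortion at most $(1+\frac\epsilon2)D$ and variance at least $(1-\frac{3\eta}4)\sdp_k(x,D)$. The expected number of draws is at most $8/\eta\leq 8m$.

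These bounds leave margins $\epsilon/2$ and $\eta/4$ for rounding errors. The eigenvalues of $q$ have distance at least $\eta/(4d)$ from $0$ and $1$, and $\sdp_k(x,D)\geq\tr(S)/d$. It therefore suffices to carry out all steps to inverse polynomial accuracy, which takes polynomial time. This proves part (i). \qed

\begin{remark}
For $\eta\geq1/m$, the argument applies to any closed convex constraint on the scaled distances $(\frac dkr_{ij})_{i<j}$ that is satisfied by the all-ones vector. It yields a projector with a fraction $1-\eta$ of the optimal variance whose scaled distances are, entry by entry, within a factor $1\pm\epsilon$ of an admissible vector. This covers the criteria of \cite{Breger}, where the scaled distances should have sample mean $1$ and small sample variance.
\end{remark}

\section{Application to randomized PCA}\label{sec:rpca}
Randomized PCA projects onto the range of $\Sigma^{1/2}G$, where $\Sigma$ is the sample covariance or one of its powers, cf.~\cite{HMT}. Theorem \ref{conc} describes what this does to every single distance.

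\begin{corollary}\label{rpca}
Let $\Sigma\succeq0$ have rank larger than $k$, and choose $\kappa>0$ such that $q:=\Sigma(\Sigma+\kappa I)^{-1}$ has trace $k$. The projector $P$ onto the range of $\Sigma^{1/2}G$ satisfies the conclusions of Theorem \ref{conc}. In particular, if $\tau\geq200$, then $\EE P$ and $I-\EE P$ agree with $q$ and $I-q$ up to factors $1\pm11/\tau$ in the semidefinite order.
\end{corollary}
\begin{proof}
We have $q(I-q)^{-1}=\Sigma/\kappa$, so that $P\sim\lambda_q$.
\end{proof}

The matrix $q$ is the familiar deterministic equivalent of random matrix theory, see \cite{KY,CM,MS} for related estimates of resolvents. For $I-\EE P$, a relative error $O(r^{-1/2})$ was proved in \cite{DLLM} if the stable rank $r=\tr(\Sigma)/\|\Sigma\|$ equals $\rho k$ for a fixed $\rho>1$. A counterpart for $\EE P$ is in \cite{DR}. Those results also cover sub-Gaussian matrices, whereas ours is restricted to the Gaussian case. In the regime of \cite{DLLM} we have $\|q\|\leq k/r$ and hence $\tau\geq(1-1/\rho)k$, so that Corollary \ref{rpca} improves the error to $O(r^{-1})$. It also applies beyond the stable rank, an extension suggested by the experiments in \cite{DLLM}.

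\appendix

\section{Proof of Theorem \ref{conc}}\label{app:conc}
We derive an exact integration by parts formula from the symmetries of $\lambda_q$ and then read off moments. Formulas of this kind are known as loop equations in random matrix theory, and their use for concentration is in the spirit of Stein's method, cf.~\cite{Chatterjee}.

\subsection{An exact identity}
Put $h:=I-2q$ and $\Delta:=P-q$. For every $P\in\G_{k,d}$, the relation $P^2=P$ gives
\begin{equation}\label{square}
\Delta^2=w+\tfrac12(h\Delta+\Delta h),\qquad\|\Delta\|_{\F}^2=\tau+\tr(h\Delta).
\end{equation}
For $P\sim\lambda_q$, both $\Delta$ and $w$ vanish on $\ker(w)$. We may therefore assume $0\prec q\prec I$, so that $|u|_w:=\langle wu,u\rangle^{1/2}$ is a norm. We use the matrices
\begin{equation*}
A:=(I-q)P=W+\tfrac12\Delta,\qquad B:=q(I-P)=W-\tfrac12\Delta,
\end{equation*}
where $W:=w+\frac12h\Delta$. Since $\tr(\Delta)=0$, they have the same trace, and \eqref{square} shows that it equals
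\begin{equation}\label{T}
T:=\tau+\tfrac12\tr(h\Delta)=\tfrac12\big(\tau+\|\Delta\|_{\F}^2\big)\geq\frac\tau2 .
\end{equation}
This deterministic bound takes the place of assumptions on the spectrum.

\begin{lemma}\label{stein}
Let $|u|_w=1$ and define
\begin{align*}
Z&:=\langle\Delta u,u\rangle,& R&:=\tfrac12\langle h\Delta u,\Delta u\rangle-\tfrac12\langle\Delta hu,\Delta u\rangle,\\
H&:=\|\Delta u\|^2,&\Gamma&:=H(1+H)-Z\big(2\langle wu,\Delta u\rangle+\langle h\Delta u,\Delta u\rangle\big).
\end{align*}
For $P\sim\lambda_q$ and every polynomial $f$,
\begin{equation*}
\EE\big[(TZ+R)f(Z)\big]=\EE\big[\Gamma f'(Z)\big].
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Sigma:=q(I-q)^{-1}$. For a skew-symmetric matrix $K$, put
\begin{equation*}
M:=qK(I-q)=\Sigma^{1/2}\big(w^{1/2}Kw^{1/2}\big)\Sigma^{-1/2}.
\end{equation*}
The matrix in parentheses is skew-symmetric, so $e^{tM}\Sigma^{1/2}G$ has the same distribution as $\Sigma^{1/2}G$. Hence the flow that maps $P$ to the projector onto $e^{tM}\range(P)$ preserves $\lambda_q$. If $\partial_K$ denotes the derivative along this flow at $t=0$, then $\EE[\partial_K\phi]=0$ for every smooth function $\phi$ on the compact manifold $\G_{k,d}$. The derivative of the projector is
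\begin{equation*}
\partial_KP=(I-P)MP+PM^\top(I-P)=B^\top KA-A^\top KB .
\end{equation*}
We take $\phi=\langle u,\Delta Ku\rangle f(Z)$ and sum over $K=e_ae_b^\top-e_be_a^\top$ with $a<b$. For all matrices $X$ and vectors $y,y',z,z'$, we have
\begin{equation*}
\sum_KKXK=X^\top-\tr(X)I,\qquad
\sum_K\langle y,Ky'\rangle\langle z,Kz'\rangle=\langle y,z\rangle\langle y',z'\rangle-\langle y,z'\rangle\langle y',z\rangle .
\end{equation*}
The first formula gives
\begin{equation*}
\sum_K(\partial_KP)K=B^\top(A^\top-TI)-A^\top(B^\top-TI)=T\Delta+(AB-BA)^\top .
\end{equation*}
Here $AB-BA=\Delta W-W\Delta=\Delta w-w\Delta+\frac12(\Delta h\Delta-h\Delta^2)$, whose quadratic form at $u$ is $R$. Thus the terms in which the derivative falls on $\Delta$ add up to $(TZ+R)f(Z)$.

Next, $\partial_KZ=2\langle Bu,KAu\rangle$, and the second formula gives
\begin{align*}
\sum_K\langle\Delta u,Ku\rangle\,\partial_KZ
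&=2\langle\Delta u,Bu\rangle\langle u,Au\rangle-2\langle\Delta u,Au\rangle\langle u,Bu\rangle\\
&=-2H\langle u,Wu\rangle+2Z\langle\Delta u,Wu\rangle .
\end{align*}
By \eqref{square} we have $H=1+\langle\Delta u,hu\rangle$, and so $2\langle u,Wu\rangle=1+H$. The last sum therefore equals $-\Gamma$, which proves the lemma.
\end{proof}

\subsection{A first moment bound}
Let $\|\cdot\|_n$ be the norm of $L^n(\lambda_q)$. For even $n\geq2$, put
\begin{equation*}
\mu=\mu_n:=\max_{|u|_w=1}\|\langle\Delta u,u\rangle\|_n,\qquad M_n:=\mu_n^n,\qquad M_0:=1 .
\end{equation*}
Polarization yields $\|\langle\Delta y,z\rangle\|_n\leq\mu|y|_w|z|_w$ for all $y,z$. The matrices $h$ and $w$ commute, with $\|h\|\leq1$ and $\|w\|\leq\frac14$. Hence $|hy|_w\leq|y|_w$ and $|wy|_w\leq\frac14|y|_w$. By \eqref{square}, it follows that $\|H-1\|_n\leq\mu$ and that $\|\Delta y\|^2$ has $L^n$-norm at most $(1+\mu)|y|_w^2$. We obtain
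\begin{equation}\label{est}
\|T-\tau\|_n\leq\tfrac12\tau\mu,\qquad\|R\|_n\leq1+\mu,\qquad\|\Gamma-2\|_{n/2}\leq4\mu+\tfrac52\mu^2 .
\end{equation}
For the first bound, expand $\tr(h\Delta)$ in an eigenbasis of $q$. For the third, the term $H(1+H)-2=3(H-1)+(H-1)^2$ contributes $3\mu+\mu^2$, and the other term of $\Gamma$ contributes $\mu(\frac\mu2+1+\mu)$.

Choose $u$ attaining $\mu_n$ and take $f(z)=z^{n-1}$ in Lemma \ref{stein}. H\"older's inequality and \eqref{est} give
\begin{equation}\label{rec}
\EE[TZ^n]\leq2(n-1)M_{n-2}+n\big(4+\tfrac52\mu\big)\mu^{n-1}.
\end{equation}
With \eqref{T} and $M_{n-2}\leq\mu^{n-2}$, this implies $\frac\tau2\mu^2\leq\frac52n(1+\mu)^2$. Therefore
\begin{equation}\label{crude}
\mu_n\leq3\sqrt{n/\tau}\qquad\text{for even }n\leq\tau/100 .
\end{equation}
The case $n=2$ is the first claim in \eqref{mean}. For the second, Lemma \ref{stein} with $f=1$ yields, for every $u$ with $|u|_w=1$,
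\begin{equation*}
\tau|\EE Z|\leq|\EE[(T-\tau)Z]|+|\EE R|\leq\tfrac12\tau\mu_2^2+1+\mu_2\leq11 .
\end{equation*}

\subsection{Proof of the tail bound \eqref{tail}}
We claim that, for even $n$ with $s:=\sqrt{n/\tau}\leq1/100$,
\begin{equation}\label{sharp}
M_n\leq(n-1)!!\,\Big(\frac{2(1+100s)}{\tau}\Big)^{n/2}.
\end{equation}
We use induction, starting at $n=0$. If $\mu_n<s/2$, then \eqref{sharp} holds because $(n-1)!!\geq(n/2)!\geq(\frac n{2e})^{n/2}$.

Suppose that $\mu_n\geq s/2$, and let $u$ attain $\mu_n$. By \eqref{crude}, the last term in \eqref{rec} is at most $5nM_n/\mu_n\leq10s\tau M_n$. Put $V:=|T/\tau-1|$ and $\theta:=18s$. We have $V\leq\theta+\theta(V/\theta)^n$. Moreover, $\|V\|_{2n}\leq\mu_{2n}/2$ by \eqref{est} and $\mu_{2n}^2\leq18s^2$ by \eqref{crude}. Hence
\begin{equation*}
\EE[VZ^n]\leq\theta M_n+\theta\Big(\frac{\mu_{2n}^2}{2\theta}\Big)^n\leq\theta M_n+\theta\Big(\frac s2\Big)^n\leq36sM_n .
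\end{equation*}
So \eqref{rec} becomes $(1-46s)\tau M_n\leq2(n-1)M_{n-2}$. Since $(1-46s)^{-1}\leq1+100s$ and $s$ increases with $n$, this proves \eqref{sharp}.

Now let $\nu:=\frac{\tau\epsilon^2}{2(1+100\epsilon)^2}$, and let $n\geq0$ be the largest even integer with $n\leq\nu$. Then $s\leq\min\{\epsilon,1/100\}$. Markov's inequality, \eqref{sharp} and Stirling's bound $(n-1)!!\leq\sqrt2\,(n/e)^{n/2}$ give, for every $u$ with $|u|_w=1$,
\begin{equation*}
\PP(|Z|>\epsilon)\leq\epsilon^{-n}M_n\leq\sqrt2\,\Big(\frac n{e\nu}\Big)^{n/2}\leq\sqrt2\,e^{-n/2}\leq4e^{-\nu/2}.
\end{equation*}
The theorem follows by homogeneity in $u$. \qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}
As in \cite{LN1}, the set $U$ consists of a basis and of Gaussian vectors. We first include an orthonormal eigenbasis of $q$. Suppose that $p\in\G_{k,d}$ satisfies \eqref{JLq} on this basis, and put $\Delta:=p-q$. Then $|\tr(h\Delta)|\leq\epsilon\tau$. By \eqref{square}, the matrix $E:=\Delta-\epsilon w$ satisfies
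\begin{equation*}
\tr(E)=-\epsilon\tau,\qquad\|E\|\leq2,\qquad\big|\,\|E\|_{\F}^2-\tau\big|\leq4\epsilon\tau .
\end{equation*}
Every $u$ with $\langle Eu,u\rangle>0$ violates \eqref{JLq}.

Let $Y:=\langle Eg,g\rangle$ for a standard Gaussian vector $g$, and let $\psi(t):=\log\EE e^{tY}$. Then $\psi'(0)=-\epsilon\tau$. If $\beta_a$ are the eigenvalues of $E$ and $\epsilon$ is small, then
\begin{equation*}
\psi''(t)=\sum_a\frac{2\beta_a^2}{(1-2t\beta_a)^2}\in\big[2\tau(1-C\epsilon),2\tau(1+C\epsilon)\big]\subset[\tau,4\tau],\qquad0\leq t\leq5\epsilon .
\end{equation*}
In particular $\psi'(5\epsilon)\geq4\epsilon\tau\geq4\sqrt\tau$, so there is $t\in(0,5\epsilon]$ with $\psi'(t)=4\sqrt\tau$. Under the measure with density $e^{tY-\psi(t)}$, the variable $Y$ has mean $4\sqrt\tau$ and variance at most $4\tau$. It thus lies in $(0,8\sqrt\tau)$ with probability at least $3/4$. Since $\psi(t)\geq-\epsilon\tau t+(1-C\epsilon)\tau t^2$, we deduce
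\begin{equation*}
\PP(Y>0)\geq\tfrac34e^{\psi(t)-8t\sqrt\tau}\geq\tfrac34\exp\Big(-\frac{\tau\epsilon^2}{4(1-C\epsilon)}-40\epsilon\sqrt\tau\Big)=:\zeta .
\end{equation*}

The sets $\{u:\langle Eu,u\rangle>0\}$ are positivity sets of a linear space of functions of dimension at most $d^2$. Their VC-dimension is therefore at most $d^2$. By the $\varepsilon$-net theorem \cite{HW,BEHW}, some set of at most $Cd^2\zeta^{-1}\log(2/\zeta)$ points meets all of these sets that have Gaussian measure at least $\zeta$. We add these points to $U$. The bound on $|U|$ follows from $\epsilon\sqrt\tau\geq1$. \qed

\section{Proof of the second part of Theorem \ref{main}}\label{app:hard}
An instance of $(3,2\text{-}2)$ set splitting is a list of four-element sets of $\pm1$-valued variables, in which every variable occurs at most three times. A set is satisfied if its variables sum to zero. The instance is \emph{$\gamma$-unsatisfiable} if every assignment leaves at least a fraction $\gamma$ of the sets unsatisfied. We use the following result, which builds on \cite{Guruswami}.

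\begin{lemma}[{\cite[Lemma 3.2]{SZ}}]\label{pcp}
There is $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable instances of $(3,2\text{-}2)$ set splitting.
\end{lemma}

Fix an instance with $n_0$ variables, each of which occurs in some set. It has at least $n_0/4$ sets. By taking disjoint copies we may assume $n:=3n_0\geq1/(\epsilon\eta)$. We put
\begin{equation*}
\delta:=10^{-3},\qquad g:=\Big\lfloor\frac{\delta^2}{1200\,\epsilon^2}\Big\rfloor,\qquad L:=\lceil\log n\rceil,\qquad s:=gL .
\end{equation*}
Let $k_0$ be the largest power of $4$ with $k_0\leq\frac{\gamma\delta}{2000}\cdot\frac s\eta$, and let $k:=k_0+s$. If $\epsilon_0$ is small, then $g\geq16$ and
\begin{equation}\label{k0}
k_0\geq\frac{cL}{\eta\epsilon^2}.
\end{equation}
The data will have two scales. The large scale carries the variance and ties up $k_0$ dimensions. The small scale forces the other $s$ dimensions to encode an assignment.

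\subsection{Encoding the instance}
We index the coordinates of $\R^n$ by three copies of each variable. Let $\mathcal A\subset\R^n$ consist of the following unit vectors:
\begin{itemize}
\item[a)] all coordinate vectors,
\item[b)] for each variable, the vector with entries $-\frac13,\frac23,\frac23$ on its three copies,
\item[c)] for any three variables of a common set, the vector with entries $\frac13$ on their nine copies.
\end{itemize}
Let $\sigma\in\{\pm1\}^n$. For $\alpha$ of type b), $|\langle\alpha,\sigma\rangle|$ equals $1$ if the three copies agree, and $\frac13$ or $\frac53$ otherwise. If copies agree and $\alpha$ is of type c), it equals $3$ if the three variables are equal, and $1$ otherwise. Four signs sum to zero exactly if no three of them are equal. Hence a satisfying assignment yields $\sigma$ with
\begin{equation}\label{sigma}
\langle\alpha,\sigma\rangle^2=1\qquad\text{for all }\alpha\in\mathcal A .
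\end{equation}
We need a robust converse.

\begin{lemma}\label{decode}
Let $X\succeq0$ be an $n\times n$ matrix with $|\langle X\alpha,\alpha\rangle-1|\leq\delta$ for all $\alpha\in\mathcal A$. Let $J\subset\{1,\dots,n\}$ satisfy $n-|J|<\gamma n/36$. If every $2\times2$ principal submatrix of $X$ with indices in $J$ has an eigenvalue at most $\delta$, then the instance is not $\gamma$-unsatisfiable.
\end{lemma}
\begin{proof}
Write $X_{ij}=\langle v_i,v_j\rangle$. We have $|X_{ii}-1|\leq\delta$, and hence $|X_{ij}|\geq1-2\delta$ for $i,j\in J$. Fix $j\in J$ and choose signs $\sigma_i$ with $\sigma_iX_{ij}\geq0$. Then $\|v_i-\sigma_iv_j\|^2\leq6\delta$ for $i\in J$. If $\alpha\in\mathcal A$ is supported in $J$, then $\sum_i|\alpha_i|\leq3$ gives
\begin{equation*}
\big|\langle X\alpha,\alpha\rangle^{1/2}-|\langle\alpha,\sigma\rangle|\,\|v_j\|\big|\leq3\sqrt{6\delta}<\tfrac14 .
\end{equation*}
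Thus $\frac12<|\langle\alpha,\sigma\rangle|<\frac32$. Assign to each variable the sign of its first copy. By the discussion above, every set whose twelve copies lie in $J$ is satisfied. The number of other sets is less than $3\gamma n/36=\gamma n_0/4$.
\end{proof}

\subsection{The small scale}
Write $\R^s=F_1\oplus\dots\oplus F_g$, where each $F_a$ is a copy of $\R^L$, and let $y^{(a)}$ denote $y\in\R^L$ placed in $F_a$. Let $\mathcal O$ be the set of products of a diagonal sign matrix and a cyclic shift of $\R^L$. The average of $O$ over $\mathcal O$ is zero, and the average of $O^\top YO$ is $\frac1L\tr(Y)I$ for every $Y\in\R^{L\times L}$.

The \emph{test subspaces} of $\R^n\otimes\R^s$ are
\begin{align}
&\alpha\otimes F_a,\label{t1}\\
&e_i\otimes F_a+e_j\otimes F_b,\label{t2}\\
&\big\{e_i\otimes(y^{(a)}+(Oy)^{(b)})+e_j\otimes(z^{(a)}-(Oz)^{(b)}):y,z\in\R^L\big\},\label{t3}
\end{align}
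for all $\alpha\in\mathcal A$, $1\leq i,j\leq n$, $a\neq b$ and $O\in\mathcal O$. Every element of \eqref{t2} or \eqref{t3} has the form $e_i\otimes y'+e_j\otimes z'$ with $y'\perp z'$. Hence \eqref{sigma} implies
\begin{equation}\label{iso}
\langle(\sigma\sigma^\top\otimes I_s)u,u\rangle=\|u\|^2\qquad\text{for all $u$ in a test subspace.}
\end{equation}
Conversely, the tests force the $s\times s$ blocks $M_{ij}$ of a matrix $M$ on $\R^n\otimes\R^s$ to be almost scalar.

\begin{lemma}\label{rigid}
Let $M\succeq0$ satisfy $|\langle Mu,u\rangle-\|u\|^2|\leq\xi\|u\|^2$ on all test subspaces, and put $X_{ij}:=\frac1s\tr(M_{ij})$. Then $X\succeq0$, $|\langle X\alpha,\alpha\rangle-1|\leq\xi$ for all $\alpha\in\mathcal A$, and
\begin{equation*}
\|M_{ij}-X_{ij}I_s\|_{\F}^2\leq2g\xi^2s,\qquad1\leq i,j\leq n .
\end{equation*}
\end{lemma}
\begin{proof}
For $\alpha\in\R^n$, the number $\langle X\alpha,\alpha\rangle$ is the average of $\langle M(\alpha\otimes e),\alpha\otimes e\rangle$ over the coordinate vectors $e$ of $\R^s$. With \eqref{t1}, this gives the first two claims.

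Orthogonal vectors $u,u'$ in a common test subspace satisfy $|\langle u,Mu'\rangle|\leq\xi\|u\|\|u'\|$. Let $Y^{ab}$ be the $L\times L$ blocks of $M_{ij}$. For $a\neq b$, the subspaces \eqref{t2} and \eqref{t3} give
\begin{equation*}
\|Y^{ab}\|\leq\xi,\qquad\|Y^{aa}-Y^{ab}O+O^\top Y^{ba}-O^\top Y^{bb}O\|\leq2\xi .
\end{equation*}
Averaging over $\mathcal O$ yields $\|Y^{aa}-t_bI\|\leq2\xi$, where $t_b:=\frac1L\tr(Y^{bb})$. In particular $|t_a-t_b|\leq2\xi$. Since $X_{ij}$ is the mean of the $t_a$, we obtain $\|Y^{aa}-X_{ij}I\|\leq4\xi$. Summing over all blocks gives the bound $(16g+g^2)L\xi^2\leq2g\xi^2s$.
\end{proof}

Each test subspace has dimension $\ell\leq2L$ and a rational orthogonal basis of vectors of equal length. Its \emph{test vectors} are the nonzero integer combinations of this basis whose coefficient vector has norm at most $5\sqrt\ell$. A volume comparison shows that there are at most $C^\ell$ of them. Rounding the coordinates of a vector of length $4\sqrt\ell$ shows that their directions form a $\frac14$-net of the unit sphere of the subspace. By the usual net argument, the hypothesis of Lemma \ref{rigid} thus holds if it holds with $\xi/2$ for all test vectors. We rescale the test vectors by a rational factor, so that their norms are at most $\rho:=\epsilon\eta/10$.

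\subsection{The large scale}
Let $N$ be the smallest multiple of $k_0$ that is at least $kn/\eta^2$ and at least the number of test vectors. We list all test vectors as $u_1,\dots,u_N$, with repetitions. Since $n\geq1/(\epsilon\eta)$, we have
\begin{equation}\label{N}
\log(4Nk_0)\leq CL,
\end{equation}
where $C$ does not depend on $\epsilon_0$.

We choose rational unit vectors $a_1,\dots,a_N\in\R^{k_0}$ that form a union of orthonormal bases and satisfy $|\langle a_t,a_{t'}\rangle|\leq\epsilon/8$ for $t\neq t'$. The bases are chosen one after another. Each consists of the columns of a normalized Hadamard matrix whose rows have been multiplied by signs. By Hoeffding's inequality, random signs violate one of the conditions with probability at most $2Nk_0e^{-\epsilon^2k_0/128}$. This is less than $1$ for small $\epsilon_0$, by \eqref{k0} and \eqref{N}. Trying all $2^{k_0}$ sign patterns takes time polynomial in $n$, since $\epsilon$ and $\eta$ are fixed.

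Now let
\begin{equation*}
\R^d:=\R^{k_0}\oplus(\R^n\otimes\R^s)\oplus\R^{N(n-1)},
\end{equation*}
and let $\Pi_0$ and $\Pi_1$ be the projectors onto the first two summands. In the third summand, take $0/1$-vectors $z_1,\dots,z_N$ with disjoint supports of size $n-1$. Put $y_t:=a_t+z_t$, so that $\|y_t\|^2=n$. The data set and the target variance are
\begin{equation*}
x:=\{\pm y_t,\ \pm(y_t+u_t):1\leq t\leq N\},\qquad m=4N,\qquad v:=\frac m{m-1}.
\end{equation*}
The data are rational, centered and computable in polynomial time. By \eqref{k0} and \eqref{N}, we have $c\log(m)/(\eta\epsilon^2)\leq k\leq d/2$.

\subsection{Satisfiable instances and the relaxation}
Consider $q=I_{k_0}\oplus q_1\oplus0$. We take $q_1=\frac1nI$ or, if the instance is satisfiable, $q_1=\frac1n\sigma\sigma^\top\otimes I_s$ with $\sigma$ as in \eqref{sigma}. In both cases $q\in\FF_{k,d}$, and in the second case $q\in\G_{k,d}$. Every data point has $\langle qx_i,x_i\rangle\geq1$, so that $\tr(Sq)\geq v$.

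The differences $\pm u_t$ have relative distance exactly $1/n$, see \eqref{iso}. Every other difference has the form $y+u$, where $y=\pm2y_t$ or $y=\pm y_t\pm y_{t'}$ with $t\neq t'$, and $u$ lies in the second summand with $\|u\|\leq2\rho$. For some $|\theta|\leq\epsilon/8$, we have
\begin{equation*}
\frac{\langle qy,y\rangle}{\|y\|^2}=\frac{1+\theta}{n+\theta}\in\Big[\frac{1-\epsilon/8}n,\frac{1+\epsilon/8}n\Big].
\end{equation*}
Both $\langle qy,y\rangle$ and $\|y\|^2$ are at least $1$, and adding $u$ increases each of them by at most $4\rho^2$. Hence
\begin{equation*}
\DD(q,x)\leq\frac{1+\epsilon/8}{1-\epsilon/8}\,(1+4\rho^2)^2\leq1+\epsilon .
\end{equation*}
Thus $\sdp_k(x,1+\epsilon)\geq v$ for all instances, and $\opt_k(x,1+\epsilon)\geq v$ for satisfiable ones.

\subsection{Unsatisfiable instances}
Suppose that $p\in\G_{k,d}$ satisfies $\DD(p,x)\leq(1+\epsilon)^2$ and $\tvar(px)\geq(1-\eta)v$. We show that the instance is not $\gamma$-unsatisfiable. Together with Lemma \ref{pcp}, this completes the proof.

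The variance condition says that $\frac1m\sum_i\|px_i\|^2\geq1-\eta$. By construction,
\begin{equation*}
\frac1N\sum_t\|pa_t\|^2=\frac{\tr(p\Pi_0)}{k_0},\qquad\frac1N\sum_t\|pz_t\|^2\leq\frac{kn}N\leq\eta^2,\qquad\|u_t\|\leq\eta .
\end{equation*}
The triangle inequality for root mean squares yields
\begin{equation}\label{tied}
\frac1N\sum_t\|py_t\|^2\geq(1-2\eta)^2\geq\frac12,\qquad\tr(p\Pi_0)\geq(1-3\eta)^2k_0\geq(1-6\eta)k_0 .
\end{equation}
So one of the differences $2y_t$ has relative distance $\kappa\geq\frac1{2n}$. All test vectors are differences as well, and their relative distances lie in $[(1-3\epsilon)\kappa,(1+3\epsilon)\kappa]$. Hence Lemma \ref{rigid} applies to $M:=\kappa^{-1}\Pi_1p\Pi_1$ with $\xi=6\epsilon\leq\delta$. Let $X$ be the resulting $n\times n$ matrix.

The intersection of $\range(p)$ with $\ker(\Pi_0)$ has dimension at least $k-k_0=s$. Let $p'$ project onto an $s$-dimensional subspace of it. Then $p'':=p-p'$ is a projector of rank $k_0$ with $\tr(p''\Pi_0)=\tr(p\Pi_0)$. By \eqref{tied}, we get $\tr(p''\Pi_1)\leq6\eta k_0$. Accordingly, $M=M'+M''$ with $M',M''\succeq0$ and
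\begin{equation*}
\rank(M')\leq s,\qquad\tr(M'')\leq12\eta k_0n\leq\frac{12\gamma\delta}{2000}\,sn .
\end{equation*}
The set $J:=\{i:\tr(M''_{ii})\leq\delta s/4\}$ therefore satisfies $n-|J|\leq\frac{48}{2000}\gamma n<\gamma n/36$.

Let $i,j\in J$ be distinct, and let $\lambda$ be the smaller eigenvalue of the corresponding $2\times2$ submatrix of $X$. The space $\operatorname{span}\{e_i,e_j\}\otimes\R^s$ has dimension $2s$, so it contains an $s$-dimensional subspace of $\ker(M')$. Let $\pi$ be the projector onto this subspace. Applying Lemma \ref{rigid} to the four blocks with indices in $\{i,j\}$, we obtain
\begin{equation*}
\frac{\delta s}2\geq\tr(\pi M'')=\tr(\pi M)\geq s\lambda-\|\pi\|_{\F}\sqrt{8g\xi^2s}=s\big(\lambda-\sqrt{288\,g\epsilon^2}\big).
\end{equation*}
The choice of $g$ gives $\sqrt{288\,g\epsilon^2}\leq\delta/2$, and so $\lambda\leq\delta$. By Lemma \ref{decode}, the instance is not $\gamma$-unsatisfiable. \qed

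\end{document}
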